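# Distance Metric Learning Using Frequent Dropout: An Averaging Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Distance metric learning (DML) can be regularized by erasing random entries of the metric during stochastic gradient descent (SGD). Qian, Hu, Jin, Pei and Zhu (KDD 2014) proved that this keeps the optimal $\mathcal O(1/\sqrt T)$ rate when the dropout probability is $q=1/T$, where $T$ is the number of iterations. We remove the restriction on $q$. We keep their update, but take the gradient at a blend of the current metric and its running average. A weighted average of the iterates then attains the optimal rate for every $q\in[0,1]$, with no dependence on the dimension. The same method minimizes the regularized objective that dropout is meant to simulate, at rate $\mathcal O(1/T)$, with a constant stepsize and without smoothness. The plain average loses only a logarithmic factor. We extend the analysis to structured and data-dependent dropout. We also show that moving the gradient is necessary: at the current metric, the worst-case error has order $\sqrt{q+1/T}$, and no deterministic choice of stepsizes and averaging weights improves it.

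**Keywords:** Distance Metric Learning, Dropout, Stochastic Gradient Descent

## 1. INTRODUCTION

Nearest neighbor classification and retrieval depend on the distance used to compare examples. DML fits a Mahalanobis distance to constraints stating which examples should be close [2, 24]. In dimension $d$ the metric has order $d^2$ parameters, so it usually needs regularization.

Qian *et al.* [18] proposed to regularize it by dropout [8]. In every iteration of SGD, each entry of the stored metric is set to zero with probability $q$. In expectation, this is a step on a Frobenius norm regularizer, and unequal probabilities give structured regularizers. Their main theorem shows that the averaged metric converges at rate $\mathcal O(1/\sqrt T)$ if $q=1/T$.

This leaves two problems. First, with $q=1/T$ an entry is dropped about once in the whole run. The experiments in [18] search values of $q$ up to $0.1$ with $T=10^5$, far outside the theorem. Second, dropout and the regularizer agree only in the expectation of one step. This does not imply that the output approaches the regularized solution.

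We resolve both problems by changing the point at which the gradient is taken. Dropout damages the current metric, but it does not touch the running sum that the algorithm already stores for its output. For a suitable blend of the two, the variance that dropout injects is offset by the norm that it removes. We prove the following.

- The optimal $\mathcal O(1/\sqrt T)$ rate holds uniformly over $q\in[0,1]$. When $T$ is known, the leading constant is $\sqrt{2-q}$. For every $q$, this is below the constant obtained in [18] for $q=1/T$. Arbitrary data-dependent probabilities admit the constant $\sqrt2$.
- With fixed stepsize and fixed probabilities, the output converges to the exact minimizer of the Frobenius or structured regularized objective, at rate $\mathcal O(1/T)$.
- With gradients at the current metric, the best worst-case rate is $\Theta(\sqrt{q+1/T})$, already for the hinge loss on triplets.

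Section 2 reviews earlier work. Section 3 presents the method and the theorems, Section 4 compares the guarantees, and Section 5 lists what remains open. The proofs are in the appendix.

## 2. RELATED WORK

Most analyses of dropout concern masks that perturb the gradient while the stored parameters survive. In that model, dropout is an adaptive regularizer [23]. Convergence results exist for generalized linear models [10], linear regression [4, 13] and neural networks [15, 19], and generalization bounds exist for deep metric learning [9]. They do not cover the scheme of [18], where a dropped entry is lost.

Closer to that scheme is gradient descent with compressed iterates [11]. For smooth, strongly convex objectives and unbiased compression of small variance, it converges to a neighborhood of the optimum. Chraibi *et al.* [3] remove the neighborhood for contractive iterations by compressing the difference from a learned shift. We erase the iterate itself, allow any probability, and assume neither smoothness nor strong convexity of the loss. For this setting, we know of no guarantee stronger than that of [18].

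Several of our ingredients are known. Gradients are taken at averaged points in primal averaging [5, 16], and at a blend of the iterate and its average in schedule-free SGD [6]. Pethick *et al.* [17] relate such averaging to weight decay. Our analysis uses a virtual iterate, as in error feedback [22], although we never record the erased entries. At $q=1$, our method reduces to the recursion of Pegasos [20] and regularized dual averaging [25]. We also use linearly increasing weights [12] and the suffix argument of Shamir and Zhang [21]. What we add is the blend, together with a potential function that absorbs the dropout variance for every $q$.

## 3. DML USING FREQUENT DROPOUT

A triplet $(\mathbf x_i,\mathbf x_j,\mathbf x_k)$ asks that $\mathbf x_i$ be closer to $\mathbf x_j$ than to $\mathbf x_k$. It is encoded by
$$A=(\mathbf x_i-\mathbf x_j)(\mathbf x_i-\mathbf x_j)^\top-(\mathbf x_i-\mathbf x_k)(\mathbf x_i-\mathbf x_k)^\top .$$
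Iteration $t$ draws a fresh triplet from a fixed distribution. This gives the loss $\ell_t(M)=\ell(\langle A_t,M\rangle)$ on the space $S^d$ of symmetric matrices, where $\ell$ is convex. Let $f(M)=E[\ell_t(M)]$, let $\nabla$ denote a subgradient, and let $\|\cdot\|$ be the Frobenius norm. We assume
$$E\|\nabla\ell_t(M)\|^2\le G^2\qquad\text{for all }M\in S^d.$$
For the hinge loss $\ell(z)=[1+z]_+$ and $\|\mathbf x\|_2\le r$, we may take $G=4\sqrt2\,r^2$. Theorems 1–3 use only that the $\ell_t$ are i.i.d. convex functions satisfying this bound.

We study the recursion
$$M_0=0,\qquad M_{t+1}=\delta_t\circ M_t-\eta\nabla\ell_t(Y_t),\tag{1}$$
where $\circ$ is the entrywise product and $\delta_t$ is a symmetric 0/1 mask. Given the past, $\delta_t$ is independent of $\ell_t$, and each of its entries is zero with probability $q$. The entries of one mask may be arbitrarily dependent. We write $\bar M=\frac1T\sum_{t<T}M_t$, and $M_*$ for a minimizer of $f$ when one exists.

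The algorithm of [18] takes $Y_t=M_t$. With $G$ as the gradient bound, its guarantee [18, Theorem 1] reads
$$E[f(\bar M)]-f(M_*)\le\frac{\|M_*\|^2}{\eta T}+\frac{\eta G^2}{2}\Big(1+\frac1T\Big)\qquad\text{for }q=\frac1T.\tag{2}$$
The best stepsize gives $\sqrt{2+2/T}\,G\|M_*\|/\sqrt T$. The proof of (2) measures the initial distance from zero, and treats the average before its final projection onto the positive semi-definite (PSD) cone. We use the same conventions and return to the projection in Section 3.3.

### 3.1 Taking Gradients at a Blended Metric

#### 3.1.1 Frobenius norm

Uniform dropout is intended to simulate the objective
$$F(M)=f(M)+\frac{q}{2\eta}\|M\|^2 .$$
Let $M^{\rm reg}$ be its minimizer. For $q=0$, take $M^{\rm reg}=M_*$. We evaluate the gradient at
$$Y_t=\frac{q\sum_{s<t}M_s+(3-2q)M_t}{\Lambda_t},\qquad \Lambda_t=qt+3-2q.\tag{3}$$
This is a convex combination of the current metric and the average of the earlier ones. Besides $\bar M$, we consider the weighted average
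$$\tilde M=\frac{\sum_{t<T}\Lambda_tY_t}{\sum_{t<T}\Lambda_t}=\frac{\sum_{t<T}\Lambda_{T-1-t}M_t}{\sum_{t<T}\Lambda_t}.$$

**Algorithm 1** Dropout with Blended Gradients

1. **Input:** number of iterations $T$, stepsize $\eta$, probability $q\in[0,1]$
2. Set $M_0=S_0=0$
3. **for** $t=0,\dots,T-1$ **do**
4. &emsp;Draw a triplet and a mask $\delta_t$
5. &emsp;$Y_t=(qS_t+(3-2q)M_t)/\Lambda_t$
6. &emsp;$M_{t+1}=\delta_t\circ M_t-\eta\nabla\ell_t(Y_t)$ and $S_{t+1}=S_t+M_t$
7. **end for**
8. **return** $\tilde M$ or $\bar M=S_T/T$

An iteration costs $\mathcal O(d^2)$. Returning $\bar M$ needs only the two matrices that the original method maintains, and $\tilde M$ needs one more accumulator. For $q=0$, the algorithm is ordinary averaged SGD.

**THEOREM 1.** *For every $q\in[0,1]$, $\eta>0$ and $T\ge1$, Algorithm 1 satisfies*
$$E[F(\tilde M)]-F(M^{\rm reg})\le\frac{84\|M^{\rm reg}\|^2}{\eta T}+\frac{16\,\eta G^2}{1+qT}.\tag{4}$$
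*Moreover, for an absolute constant $C$,*
$$E[F(\bar M)]-F(M^{\rm reg})\le C\log(2+qT)\left(\frac{\|M^{\rm reg}\|^2}{\eta T}+\frac{\eta G^2}{1+qT}\right).\tag{5}$$

Appendix B contains the proof. Compared with (2), the gradient term is divided by $1+qT$, and the regularizer is included in the objective. This has two consequences.

First, the optimal rate holds for every $q$. We have $f\le F$ and $F(M^{\rm reg})\le f(M_*)+q\|M_*\|^2/(2\eta)$, and hence $\|M^{\rm reg}\|\le\|M_*\|$. With
$$\eta=\frac{(1+qT)\|M_*\|}{G\sqrt T},$$
bound (4) therefore gives
$$E[f(\tilde M)]-f(M_*)=\mathcal O\big(G\|M_*\|/\sqrt T\big)$$
with an absolute constant. Dividing this stepsize by $\sqrt{\log(2+qT)}$ and using (5) gives $\mathcal O\big(G\|M_*\|\sqrt{\log(2+qT)/T}\big)$ for the plain average.

Second, dropout solves the regularized problem. Fix $\eta$ and $q>0$, and let $\lambda=q/\eta$. Optimality gives $\|M^{\rm reg}\|\le G/\lambda$, so (4) is at most $(16+84/q)G^2/(\lambda T)$. For constant $q$, this is the minimax order of strongly convex stochastic optimization [1].

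At $q=1$, the plain average is the last iterate of SGD on $F$ with stepsizes of order $1/(\lambda t)$. A logarithm like the one in (5) is known to occur for such iterates on general nonsmooth objectives [7].

#### 3.1.2 $L_1$ dropout and other data-dependent probabilities

Qian *et al.* also use probabilities that depend on the metric, such as $\min\{1,q/|M_{i,j}|\}$, and omit their convergence analysis. Some of these schemes apply the mask after the gradient step. They also have the form (1) if $M_t$ denotes the matrix just before masking.

We allow any symmetric matrix $Q_t$ of dropout probabilities determined by the past. Fix $\Lambda>0$ and a number $\kappa$ such that $\kappa\ge1-[Q_t]_{i,j}$ always holds. The choice $\kappa=1$ is always valid. Set
$$Y_t=\frac1\Lambda\Big(\sum_{s<t}Q_s\circ M_s+(1+\kappa)M_t-\kappa\,Q_t\circ M_t\Big),\qquad \bar Y=\frac1T\sum_{t<T}Y_t.\tag{6}$$

**THEOREM 2.** *For any such probabilities and every $U\in S^d$, recursion (1) with (6) satisfies*
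$$E[f(\bar Y)]-f(U)\le\frac{\Lambda\|U\|^2}{2\eta T}+\frac{(1+\kappa)\eta G^2}{2\Lambda}.$$

The proof is in Appendix C. Choosing $\eta/\Lambda=\|M_*\|/(G\sqrt{(1+\kappa)T})$ yields
$$E[f(\bar Y)]-f(M_*)\le\sqrt{1+\kappa}\;\frac{G\|M_*\|}{\sqrt T}.$$

For a constant probability $q$, take $\kappa=1-q$ and $\Lambda=q(T-1)/2+1+(1-q)^2$. Then $\bar Y$ is the weighted average of the $M_t$ with weights proportional to $q(T-1-t)+1+(1-q)^2$, and the constant is $\sqrt{2-q}$. Thus the tuned form of (2) extends to all $q$ with no loss in the constant.

For general $Q_t$, the output is an entrywise nonnegative combination of the iterates. Theorem 2 bounds its unregularized loss and makes no claim about an $L_1$ regularized objective.

#### 3.1.3 Structured regularizer

Now let entry $(i,j)$ have a fixed probability $Q_{i,j}\in[q_-,q_+]$, where $q_->0$. The intended objective is
$$F_Q(M)=f(M)+\frac1{2\eta}\sum_{i,j}Q_{i,j}M_{i,j}^2 .$$
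Let $M^Q$ be its minimizer. The structured Frobenius regularizer of [18] has $q$ on the diagonal and $2q^2$ elsewhere.

We apply (3) to each entry with its own probability. We return $\tilde M=\sum_{t<T}\pi_tY_t/\sum_{t<T}\pi_t$, where $\pi_t=q_-t+3-2q_-$.

**THEOREM 3.** *Let $K=21q_+\|M^Q\|^2+4\eta^2G^2$. For every $\eta>0$ and $T\ge1$,*
$$E[F_Q(\tilde M)]-F_Q(M^Q)\le\frac{9\|M^Q\|^2+12TK}{\eta T(1+q_-T)},\qquad E\|\bar M-M^Q\|^2\le\frac{9\,(3\|M^Q\|^2+TK)}{2q_-^2T^2}.$$

See Appendix D for the proof. For fixed $\eta$ and $Q$, both bounds are $\mathcal O(1/T)$. In particular, the plain average converges to the solution of the structured problem.

### 3.2 Taking Gradients at the Current Metric

One might hope to obtain these rates for the original method by tuning it better. The next theorem rules this out.

**THEOREM 4.** *Run (1) with $Y_t=M_t$ and a constant probability $q$.*

*(a) If $q<1$, the stepsize $\eta=(1-q)\|M_*\|\sqrt{q+1/T}/G$ gives*
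$$E[f(\bar M)]-f(M_*)\le G\|M_*\|\sqrt{q+1/T}.$$

*(b) Let $q\in[0,1]$ and $H=\min\{T,1/q\}$. There is a triplet distribution depending only on $H$, with the hinge loss, $G=1$ and a PSD minimizer $M_*$, for which the following holds. For all deterministic stepsizes $\eta_t\ge0$ and weights $w_t\ge0$, the matrix $X=\sum_{t\le T}w_tM_t$ satisfies*
$$E[f(X)]-f(M_*)\ge\frac38\ge\frac1{25}G\|M_*\|\sqrt{q+1/T}.$$
*The same bound holds for the PSD projection of $X$.*

Appendix E proves both parts. Part (a) is essentially the argument of [18] with $q$ left free. Part (b) shows that $q=\mathcal O(1/T)$ is necessary for the original method to attain the optimal rate.

The original method can also fail to minimize $F$. For fixed $q>0$ and all $T\ge1/q$, the instance is the same and has $q\|M_*\|^2\le42.5$. Any constant stepsize $\eta\ge170$ then leaves
$$E[F(\bar M)]-F(M^{\rm reg})\ge\frac38-\frac{q\|M_*\|^2}{2\eta}\ge\frac14 .$$
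For Algorithm 1 with the same $\eta$ and $q$, this gap tends to zero.

### 3.3 Returning a PSD Metric

The final projection can be included by the penalty technique of [14, 26]. Suppose that $\ell$ is 1-Lipschitz and $\|\mathbf x\|_2\le r$. Add the convex function $h(M)=4r^2[-\lambda_{\min}(M)]_+$ to every $\ell_t$. This replaces $G$ by $G+4r^2$ and costs one extreme eigenvector per iteration.

The matrix $\Pi_{psd}(M)-M$ is PSD with spectral norm $[-\lambda_{\min}(M)]_+$. Both quadratic forms in $\langle A,\Pi_{psd}(M)-M\rangle$ therefore lie in $[0,h(M)]$, and
$$f(\Pi_{psd}(M))\le f(M)+h(M),\qquad\|\Pi_{psd}(M)\|\le\|M\|.$$
Since $h$ vanishes on the cone, a minimizer of $F$ over the cone minimizes $F+h$ over $S^d$. Theorems 1 and 2 then hold for the projected outputs, with $M^{\rm reg}$ the constrained minimizer and $U$ any PSD matrix.

## 4. COMPARISON OF GUARANTEES

Table 1 collects the bounds. Our study is theoretical, and we report no experiments.

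**Table 1:** Excess loss with a tuned stepsize, in units of $G\|M_*\|$, and regularized gap for fixed $\eta$ and $q>0$.

| Method | Probabilities | Excess loss | Regularized gap |
|---|---|---|---|
| $Y_t=M_t$ [18] | $q=1/T$ | $\sqrt{(2+2/T)/T}$ | not analyzed |
| $Y_t=M_t$ (Theorem 4) | any $q<1$ | $\Theta(\sqrt{q+1/T})$ | need not vanish |
| Algorithm 1, output $\bar M$ | any $q$ | $\mathcal O(\sqrt{\log(2+qT)/T})$ | $\mathcal O(\log T/T)$ |
| Algorithm 1, output $\tilde M$ | any $q$ | $\mathcal O(1/\sqrt T)$ | $\mathcal O(1/T)$ |
| Rule (6) | any $q$ | $\sqrt{(2-q)/T}$ | not analyzed |
| Rule (6) | data-dependent | $\sqrt{2/T}$ | not analyzed |

## 5. CONCLUSION

Dropout on the learned metric must be rare if gradients are taken at that metric. With gradients at a blend of the metric and its running average, every dropout probability permits the optimal rate, and dropout solves the Frobenius and structured problems it was designed to imitate. We do not know whether another rule removes the logarithm for the plain average with a constant stepsize. It also remains open whether $L_1$ dropout can be made to minimize the $L_1$ regularized objective in a similar way.

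## APPENDIX

## A. TWO LEMMAS

Write $g_t=\nabla\ell_t(Y_t)$ and $p=1-q$. Let $E_t$ denote expectation given everything before iteration $t$. All iterates are square-integrable. For any $U$ determined before iteration $t$, convexity and the gradient bound give
$$\langle E_tg_t,Y_t-U\rangle\ge f(Y_t)-f(U),\qquad E_t\|g_t\|^2\le G^2.\tag{7}$$
Both lemmas concern a single entry, which is why dependence within a mask does not matter. When we fix an entry, we omit its indices.

**LEMMA 1.** *Let $z,m,x,\kappa$ be numbers. Let $\delta$ be Bernoulli with mean $p$, let $\xi=(\delta-p)x$, and let $\gamma$ be square-integrable and independent of $\delta$. If $z'=z+\xi-\gamma$ and $m'=pm+\xi-\gamma$, then*
$$E[z'^2+\kappa m'^2]=z^2+\kappa p^2m^2+(1+\kappa)pqx^2-2(z+\kappa pm)E\gamma+(1+\kappa)E\gamma^2.$$

PROOF. Expand the squares and use $E\xi=E[\xi\gamma]=0$ and $E\xi^2=pqx^2$. □

**LEMMA 2.** *Fix an entry that has probability $q$ and follows (3). Let $u$ be determined before iteration $t$, and define*
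$$m_t=M_t-u,\qquad z_t=q\sum_{s<t}(M_s-u)+m_t,\qquad N_t=z_t^2+2m_t^2.$$
*Define $N_{t+1}$ with the same $u$. Then*
$$\Lambda_t(Y_t-u)=z_t+2pm_t,\qquad \Lambda_t^2(Y_t-u)^2\le3N_t,\tag{8}$$
$$E_tN_{t+1}\le N_t-\frac q2m_t^2-2\Lambda_t(\eta E_tg_t+qu)(Y_t-u)+21qu^2+4\eta^2E_tg_t^2.\tag{9}$$

PROOF. The identity in (8) follows from $3-2q=1+2p$. The inequality follows from Cauchy–Schwarz, since $1+2p^2\le3$.

Put $\xi=(\delta_t-p)M_t$ and $\gamma=\eta g_t+qu$. By (1), $m_{t+1}=pm_t+\xi-\gamma$. Hence
$$z_{t+1}=z_t-pm_t+m_{t+1}=z_t+\xi-\gamma.$$
Apply Lemma 1 with $\kappa=2$ and $x=m_t+u$. We have
$$2p^2m_t^2+3pq(m_t+u)^2-2m_t^2=q\big[(p-2)m_t^2+6pm_tu+3pu^2\big]\le q\Big[-\frac{m_t^2}2+(18p^2+3p)u^2\Big],$$
because $p-2\le-1$ and $6pm_tu\le m_t^2/2+18p^2u^2$. Also, $3\gamma^2\le4\eta^2g_t^2+12q^2u^2$. Now (9) follows from (8) and $18p^2+3p+12q\le21$. □

## B. PROOF OF THEOREM 1

PROOF. Let $N_t(U)$ be the sum of $N_t$ over all entries, with $u=U_{i,j}$. Summing (9) and using (7) gives
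$$
\begin{aligned}
E_tN_{t+1}(U)\le{}&N_t(U)-\frac q2\|M_t-U\|^2+21q\|U\|^2+4\eta^2G^2\\
&-2\Lambda_t\big[\eta(f(Y_t)-f(U))+q\langle U,Y_t-U\rangle\big].
\end{aligned}\tag{10}
$$
Set
$$R=\|M^{\rm reg}\|,\quad K=21qR^2+4\eta^2G^2,\quad e_t=M_t-M^{\rm reg},\quad y_t=Y_t-M^{\rm reg},$$
and define
$$D(Y)=f(Y)-f(M^{\rm reg})+\frac q\eta\langle M^{\rm reg},Y-M^{\rm reg}\rangle .$$
By optimality, $-qM^{\rm reg}/\eta\in\partial f(M^{\rm reg})$, so $D\ge0$. Expanding the regularizer gives
$$F(Y)-F(M^{\rm reg})=D(Y)+\frac q{2\eta}\|Y-M^{\rm reg}\|^2.$$

*Step 1: the weighted average.* Let
$$a_t=2\eta\Lambda_tE[D(Y_t)]+\frac q4E\|e_t\|^2\ge0.$$
Sum (10) with $U=M^{\rm reg}$. Since $N_0(M^{\rm reg})=3R^2$, for every $n$ we get
$$E[N_n(M^{\rm reg})]+\sum_{t<n}a_t\le3R^2+nK.\tag{11}$$
We have $3qR^2\le K$ and $\Lambda_t\ge1+qt$. Thus (8) and (11) imply
$$q\Lambda_tE\|y_t\|^2\le\frac{3q(3R^2+tK)}{\Lambda_t}\le3K.\tag{12}$$
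Consequently,
$$2\eta\Lambda_t\big(E[F(Y_t)]-F(M^{\rm reg})\big)\le a_t+3K.\tag{13}$$
Also, $\sum_{t<T}\Lambda_t=T(3+q(T-5)/2)\ge T(1+qT)/2$. Summing (13) and using convexity, we obtain
$$E[F(\tilde M)]-F(M^{\rm reg})\le\frac{3R^2+4TK}{\eta T(1+qT)}=\frac{(3+84qT)R^2}{\eta T(1+qT)}+\frac{16\eta G^2}{1+qT}.$$
This proves (4).

*Step 2: the plain average as a mixture of the $Y_t$.* Let $c=3-2q\in[1,3]$. By (3), $S_{t+1}=(1-q/c)S_t+\Lambda_tY_t/c$. With $0^0=1$, this gives
$$\bar M=\sum_{t<T}\frac{\Lambda_t}{cT}\Big(1-\frac qc\Big)^{T-1-t}Y_t .$$
The coefficients are nonnegative. The identity holds for any sequence $(M_t)$, and applying it to a constant sequence shows that they sum to one. Convexity and (13) yield
$$E[F(\bar M)]-F(M^{\rm reg})\le\frac1{2\eta T}\sum_{t<T}\exp\Big(-\frac{q(T-1-t)}3\Big)(a_t+3K).\tag{14}$$
By (11), the right side is at most $(3R^2+4TK)/(2\eta T)$. This is at most $(1+qT)/2$ times the bound in (4), which proves (5) when $qT\le100$.

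*Step 3: sums over suffixes.* Assume now that $qT>100$. We adapt the argument of [21]. Let $s_0=\lceil T/2\rceil$ and $k=\lceil48/q\rceil$, so that $k\le49/q<T/2$. Put
$$P_s=\sum_{t=s}^{T-1}a_t,\qquad W_s=\sum_{t=s}^{T-1}\Lambda_t.$$
Fix $s$ with $s_0\le s\le T-k$, and apply (10) with $U=Y_s$ for $t=s,\dots,T-1$. The bracket in (10) equals
$$\eta\big(D(Y_t)-D(Y_s)\big)+q\langle y_s,y_t-y_s\rangle.$$
For these $t$, we have $1\le\Lambda_s\le\Lambda_t\le2\Lambda_s$. Hence (12) gives
$$
\begin{aligned}
2q\Lambda_tE\langle y_s,y_s-y_t\rangle&\le4q\Lambda_s\Big(\tfrac32E\|y_s\|^2+\tfrac12E\|y_t\|^2\Big)\le24K,\\
21qE\|Y_s\|^2+4\eta^2G^2&\le2K+42qE\|y_s\|^2\le128K,\\
\tfrac q2E\|M_t-Y_s\|^2&\ge\tfrac q4E\|e_t\|^2-\tfrac q2E\|y_s\|^2\ge\tfrac q4E\|e_t\|^2-\tfrac32K.
\end{aligned}
$$
For the initial potential, the identity in (8) shows that $N_s(Y_s)=(4p^2+2)\|M_s-Y_s\|^2$. Since $12\le(T-s)q/4$,
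$$E[N_s(Y_s)]\le12E\|e_s\|^2+12E\|y_s\|^2\le(T-s)\Big(\frac q4E\|e_s\|^2+\frac34K\Big).$$
Sum (10), insert these four estimates, and discard $N_T(Y_s)\ge0$. Using $T-s\le W_s/\Lambda_s$, we find
$$P_s\le2\eta W_sE[D(Y_s)]+(T-s)\Big(\frac q4E\|e_s\|^2+155K\Big)\le\frac{W_s}{\Lambda_s}(a_s+155K).$$
Since $P_{s+1}=P_s-a_s$ and $W_{s+1}=W_s-\Lambda_s$, it follows that
$$\frac{P_{s+1}}{W_{s+1}}\le\frac{P_s}{W_s}+\frac{155K}{W_{s+1}}.\tag{15}$$

For $s_0\le s<T$, we have $(T-s)qT/2\le W_s\le2(T-s)qT$. By (11), $P_0\le2TK$. As $T-s_0\ge T/3$, this gives $P_{s_0}/W_{s_0}\le12K/(qT)$. Iterating (15), for $s_0\le s\le T-k$ we get
$$\frac{P_s}{W_s}\le\frac K{qT}\Big(12+310\sum_{j=k}^T\frac1j\Big)\le\frac{322K\log(qT)}{qT}.$$
Therefore
$$P_s\le644\,(T-s)K\log(qT).\tag{16}$$
Set $P_s=P_0$ for $s<0$. Then (16) also holds for all $s<s_0$, because $P_s\le2TK\le4(T-s)K$ there.

*Step 4: conclusion.* Split the sum in (14) into the blocks $T-jk\le t<T-(j-1)k$, for $j\ge1$. On block $j$, the exponential factor is at most $\exp(-16(j-1))$. By (16), the sum is at most
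$$\sum_{j\ge1}\exp(-16(j-1))\big(644\,jkK\log(qT)+3kK\big)=\mathcal O\Big(\frac{K\log(qT)}q\Big).$$
Finally,
$$\frac{K}{\eta qT}=\frac{21R^2}{\eta T}+\frac{4\eta G^2}{qT},$$
and $qT>100$. This proves (5). □

## C. PROOF OF THEOREM 2

PROOF. Fix an entry. Let $q_t=1-p_t$ be its dropout probability and $u$ its value in $U$. Define
$$z_t=\sum_{s<t}q_sM_s+M_t-\Lambda u,\qquad V_t=z_t^2+\kappa M_t^2.$$
With $\xi=(\delta_t-p_t)M_t$, recursion (1) gives
$$z_{t+1}=z_t+\xi-\eta g_t,\qquad M_{t+1}=p_tM_t+\xi-\eta g_t.$$
By (6), $z_t+\kappa p_tM_t=\Lambda(Y_t-u)$. Apply Lemma 1 with $m=x=M_t$ and $\gamma=\eta g_t$. Since $p_t\le\kappa$, the coefficient of $M_t^2$ is
$$\kappa p_t^2+(1+\kappa)p_tq_t=\kappa p_t+p_tq_t\le\kappa.$$
Hence
$$E_tV_{t+1}\le V_t-2\eta\Lambda(Y_t-u)E_tg_t+(1+\kappa)\eta^2E_tg_t^2.$$
Sum over the entries and over $t<T$. Using $V_0=\Lambda^2u^2$, $V_T\ge0$ and (7), we obtain
$$2\eta\Lambda\sum_{t<T}\big(E[f(Y_t)]-f(U)\big)\le\Lambda^2\|U\|^2+(1+\kappa)\eta^2G^2T.$$
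Divide by $2\eta\Lambda T$ and use convexity. □

## D. PROOF OF THEOREM 3

PROOF. Let $R=\|M^Q\|$ and
$$D(Y)=f(Y)-f(M^Q)+\frac1\eta\langle Q\circ M^Q,Y-M^Q\rangle.$$
By optimality, $D\ge0$. Apply Lemma 2 to each entry, with $q=Q_{i,j}$ and $u=M^Q_{i,j}$, and put $\omega_t=\pi_t/\Lambda_t$. Since $q_-(3-2q)\le q(3-2q_-)$, the sequence $\omega_t$ is nonincreasing, and $q_-/q\le\omega_t\le3$.

Multiply (9) by $\omega_t$ and use $\omega_{t+1}N_{t+1}\le\omega_tN_{t+1}$. The factor $\omega_t\Lambda_t=\pi_t$ is the same in every entry, so (7) applies after summation. For every $n$, this gives
$$\sum_{i,j}\omega_nE[N_n]+2\eta\sum_{t<n}\pi_tE[D(Y_t)]\le3(3R^2+nK).\tag{17}$$
We have $q/\Lambda_t\le q_+/(1+q_+t)$ and $3q_+R^2\le K$. By (8) and (17),
$$\pi_t\sum_{i,j}qE(Y_t-u)^2\le\sum_{i,j}\frac{3q}{\Lambda_t}\omega_tE[N_t]\le\frac{9q_+(3R^2+tK)}{1+q_+t}\le9K.$$
Since $F_Q(Y)-F_Q(M^Q)=D(Y)+\frac1{2\eta}\sum_{i,j}q(Y-u)^2$, we conclude that
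$$2\eta\sum_{t<T}\pi_t\big(E[F_Q(Y_t)]-F_Q(M^Q)\big)\le9R^2+12TK.$$
Convexity and $\sum_{t<T}\pi_t\ge T(1+q_-T)/2$ give the first bound.

For the second, each entry satisfies $qT(\bar M-u)=z_T-m_T$ and $(z_T-m_T)^2\le\frac32N_T$. As $\omega_Tq^2\ge q_-^2$, we get
$$q_-^2T^2(\bar M-u)^2\le\tfrac32\,\omega_TN_T.$$
Sum over the entries and apply (17) with $n=T$. □

## E. PROOF OF THEOREM 4

PROOF. (a) For numbers $x$ and $u$, we have $E(\delta x-pu)^2=p(x-pu)^2+qp^2u^2$ and $E[\delta x-pu]=p(x-u)$. Together with (7), this gives
$$E_t\|M_{t+1}-pM_*\|^2\le\|M_t-pM_*\|^2+qp^2\|M_*\|^2-2\eta p\big(f(M_t)-f(M_*)\big)+\eta^2G^2.$$
Summing and using convexity,
$$E[f(\bar M)]-f(M_*)\le\frac{p(q+1/T)\|M_*\|^2}{2\eta}+\frac{\eta G^2}{2p}.$$
The stated stepsize proves the claim.

(b) Let $n=\lceil3H/2\rceil\le5H/2$ and $d=2n$. Let $\mathbf e_1,\dots,\mathbf e_d$ be the standard basis. Draw $i$ uniformly from $\{1,\dots,2n\}$.

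- If $i\le n$, use the triplet $(0,0,\mathbf e_i)$ with probability $3/4$, and $(0,\mathbf e_i,0)$ otherwise. These give $A=-\mathbf e_i\mathbf e_i^\top$ and $A=\mathbf e_i\mathbf e_i^\top$, respectively.
- If $i>n$, use $(0,0,\mathbf e_i/2)$, which gives $A=-\mathbf e_i\mathbf e_i^\top/4$.

Then $G=1$ is a valid gradient bound, all iterates are diagonal, and
$$f(M)=\frac1{2n}\sum_{i\le n}\varphi(M_{i,i})+\frac1{2n}\sum_{i>n}\Big[1-\frac{M_{i,i}}4\Big]_+,\qquad\varphi(x)=\frac34[1-x]_++\frac14[1+x]_+.$$
The minimum of $\varphi$ is $\varphi(1)=1/2$. So $M_*=\operatorname{diag}(1,\dots,1,4,\dots,4)$ is a minimizer, with $f(M_*)=1/4$ and $\|M_*\|^2=17n\le42.5H$.

A diagonal entry of $M_t$ is nonzero only if its index was drawn at some iteration $s<t$ and the entry survived the next $t-1-s$ masks. For $t\le T$, a union bound gives
$$\Pr\big[[M_t]_{i,i}\ne0\big]\le\frac1{2n}\sum_{s<t}p^{t-1-s}\le\frac H{2n}\le\frac13 .$$

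Consider $i\le n$. The first triplet adds a nonnegative amount to the entry, and adds exactly $\eta_t$ when the entry is zero. The second subtracts at most $\eta_t$. The expected gradient increment is therefore at least
$$\frac{\eta_t}{2n}\Big(\frac34\cdot\frac23-\frac14\Big)=\frac{\eta_t}{8n}.$$
For $i>n$, the increment is nonnegative and has expectation at most $\eta_t/(8n)$.

Dropout multiplies the mean of every entry by $p$. Thus, with
$$b=\frac1{8n}\sum_{t\le T}w_t\sum_{s<t}p^{t-1-s}\eta_s,$$
we have $E[X_{i,i}]\ge b$ for $i\le n$ and $E[X_{i,i}]\le b$ for $i>n$. PSD projection can only increase the first group of entries and leaves the second unchanged, so both inequalities also hold after projection.

Finally, $\varphi(x)\ge(1+x)/4$ and $[1-x/4]_+\ge1-x/4$. For $X$ and for its projection, the expected loss is therefore at least
$$\frac{1+b}8+\frac12\Big(1-\frac b4\Big)=\frac58=f(M_*)+\frac38.$$
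Since $q+1/T\le2/H$, we have $G\|M_*\|\sqrt{q+1/T}\le\sqrt{85}<25\cdot\frac38$, which completes the proof. □
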